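# A Short Convergence Proof for General-Sum Multiagent Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman (1998) extended Q-learning to general-sum stochastic games. Bowling (2000) found a gap in their convergence proof and gave a stronger assumption under which the theorem holds. The established proof of the corrected theorem rests on a general result about asynchronous stochastic approximation, and most of the work lies inside that result. In this paper we give a short, self-contained proof. One change of variables removes the sampling noise and leaves a quantity that can only decrease. The only outside result needed is that a martingale with bounded second moments converges. The proof covers any number of players and does not require equilibria to be unique.

## 1. Introduction

An agent that learns alongside other agents cannot judge a policy in isolation, because its rewards depend on what the others do. Stochastic games (Shapley, 1953) model this situation, and their Nash equilibria give a learner something to aim for. Minimax-Q (Littman, 1994) learns equilibrium values in zero-sum games, and Hu and Wellman (1998) carried the method over to general-sum games. Bowling (2000) showed that their contraction lemma is false as stated, and repaired the theorem by requiring all the equilibria involved to be of the same kind.

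The proof of the repaired theorem (Hu & Wellman, 2003) has a small game-theoretic part and a large probabilistic part. The second part is delegated to a theorem of Szepesvári and Littman (1999). Written out in full, it constructs an auxiliary learning process, proves that this process converges, analyzes a noise-free recursion, and transfers that analysis to a perturbed recursion with the help of a rescaling lemma.

In this paper we show that the noise-free recursion is enough. We add to the learner's error all the noise it has yet to receive, and measure how far the result exceeds a tolerance $\epsilon$. From some time on, this excess obeys the noise-free inequality with no error term at all.

In Section 2 we fix notation for stochastic games. In Section 3 we state the algorithm and the theorem, and in Section 4 we prove it. In Section 5 we discuss the assumptions, compare the proof with earlier ones, and credit the ideas it borrows.

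## 2. Stochastic Game Framework

We consider $n$ players, a finite set of states $\mathcal S$, and a finite set of joint actions $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. When $a$ is played in state $s$, player $k$ receives $R^k(s,a)$ and the game moves to $s'$ with probability $T(s,a,s')$. Rewards are discounted by $\gamma\in[0,1)$. Throughout, $\|\cdot\|$ is the max norm.

**Matrix Games.** A matrix game $G$ gives each player a payoff function $G^k:\mathcal A\to\mathbb R$. A *profile* $\pi=(\pi^1,\dots,\pi^n)$ gives each player a mixed strategy, and $G^k(\pi)$ denotes player $k$'s expected payoff. In the profile $(\pi^k,\rho^{-k})$, player $k$ follows $\pi$ and everyone else follows $\rho$.

**Nash Equilibria.** A profile $\pi$ is a *Nash equilibrium* of $G$ if $G^k(\rho^k,\pi^{-k})\le G^k(\pi)$ for all $k$ and $\rho$. Such an equilibrium is

1. a *global optimum* if $G^k(\rho)\le G^k(\pi)$ for all $k$ and $\rho$;
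2. a *saddle point* if $G^k(\pi)\le G^k(\pi^k,\rho^{-k})$ for all $k$ and $\rho$.

For two players these are the two properties in Assumption 1 of Bowling (2000).

**Equilibrium Values.** Let $\pi_*$ be a stationary Nash equilibrium of the stochastic game. It assigns a profile $\pi_*(s)$ to each state, and no player can gain from any starting state by changing only its own policy. Let $V_*^k(s)$ be player $k$'s expected discounted reward from $s$. The *equilibrium Q values* are

$$Q_*^k(s,a)=R^k(s,a)+\gamma\sum_{s'}T(s,a,s')V_*^k(s').\tag{1}$$

At each state they form a matrix game $Q_*(s)$, in which $\pi_*(s)$ is a Nash equilibrium with payoffs $V_*^k(s)$.[^1]

[^1]: This is standard (Filar & Vrieze, 1997). If player $k$ had a profitable deviation in $Q_*(s)$, let it use that deviation at every visit to $s$, and let $B$ be the one-step evaluation operator of the resulting joint policy. Then $BV_*^k\ge V_*^k$, strictly at $s$. Since $B$ is monotone, the new value $\lim_j B^jV_*^k$ is at least $BV_*^k$, so $\pi_*$ would not be an equilibrium.

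## 3. Q-Learning for General-Sum Games

The algorithm starts from arbitrary tables $Q_0^1,\dots,Q_0^n$. At time $t$, let $\pi_t(s)$ be the Nash equilibrium it selects in the matrix game $Q_t(s)$, and let $V_t^k(s)$ be the payoff of that equilibrium to player $k$. The players choose a joint action $a_t$ in state $s_t$, receive $r_t^k=R^k(s_t,a_t)$, and observe $s_{t+1}$. Writing $x$ for a state/joint-action pair, the update is

$$Q_{t+1}^k(x)=(1-\alpha_t(x))\,Q_t^k(x)+\alpha_t(x)\left(r_t^k+\gamma V_t^k(s_{t+1})\right),\tag{2}$$

where $\alpha_t(x)\in[0,1]$, and $\alpha_t(x)=0$ unless $x=(s_t,a_t)$.

Actions and learning rates may depend on the past in any way. We write $\mathcal F_t$ for the history up to and including the choice of $a_t$ and $\alpha_t$. Given $\mathcal F_t$, the next state has distribution $T(s_t,a_t,\cdot)$.

**Theorem 1** *(Hu & Wellman, 1998, as corrected by Bowling, 2000) Under the two assumptions below, $Q_t^k\to Q_*^k$ with probability one for every player $k$.*

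The first assumption is the usual condition on exploration and learning rates.

**Assumption 1** *With probability one, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x$.*

The second is Bowling's strengthened assumption.[^2]

**Assumption 2** *The equilibria $\pi_t(s)$ of $Q_t(s)$ and $\pi_*(s)$ of $Q_*(s)$, over all $t$ and $s$, are either all global optima or all saddle points.*

[^2]: Bowling takes $n=2$ and supposes that each matrix game has a unique equilibrium, or at least unique equilibrium payoffs. We need neither restriction. Only payoffs enter the update, so it is also enough that each equilibrium in Assumption 2 has the same payoffs as one of the required kind.

## 4. Proof of the Theorem

We bound the error in the equilibrium payoffs, show that the weighted noise has a convergent sum, and then remove that sum from the recursion.

### 4.1 Equilibrium Payoffs

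**Lemma 1** *Let $\pi$ and $\sigma$ be Nash equilibria of matrix games $G$ and $H$, respectively. If both are global optima or both are saddle points, then $|G^k(\pi)-H^k(\sigma)|\le\|G^k-H^k\|$.*

**Proof.** We find a profile $\rho$ with $G^k(\pi)\le G^k(\rho)$ and $H^k(\rho)\le H^k(\sigma)$. For global optima, take $\rho=\pi$. For saddle points, take $\rho=(\pi^k,\sigma^{-k})$; the first inequality holds because $\pi$ is a saddle point, and the second because $\sigma$ is an equilibrium. Then

$$G^k(\pi)-H^k(\sigma)\le G^k(\rho)-H^k(\rho)\le\|G^k-H^k\|.$$

Exchanging the two games gives the other bound. ∎

### 4.2 Sampling Noise

From here on we fix a player and drop the superscript $k$. Define

$$\xi_t=r_t+\gamma V_*(s_{t+1})-Q_*(s_t,a_t).$$

This takes only finitely many values, so $\xi_t^2\le C$ for a constant $C$. By (1), $E[\xi_t\mid\mathcal F_t]=0$.

We use one textbook fact: *a martingale $M_t$ with $\sup_t E[M_t^2]<\infty$ converges to a finite limit with probability one* (Williams, 1991, Section 12.1).

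**Lemma 2** *With probability one, $\sum_t\alpha_t(x)\xi_t$ converges for every $x$.*

**Proof.** Fix $x$ and a positive integer $m$. Let $\beta_t=\alpha_t(x)$ if $\sum_{u\le t}\alpha_u(x)^2\le m$, and let $\beta_t=0$ otherwise. Since $\beta_t$ is determined by $\mathcal F_t$, the sums $M_t=\sum_{u<t}\beta_u\xi_u$ form a martingale. It converges, because $E[M_t^2]=\sum_{u<t}E[\beta_u^2\xi_u^2]\le Cm$. By Assumption 1, almost every run has an $m$ for which $\beta_t=\alpha_t(x)$ at all times. ∎

### 4.3 Convergence

Fix a run on which both assumptions and the conclusion of Lemma 2 hold. The rest of the argument is deterministic. We abbreviate $\alpha_t(x)$ to $\alpha$ in one-step formulas.

Let $\Delta_t=Q_t-Q_*$ and $b_t=\gamma\left(V_t(s_{t+1})-V_*(s_{t+1})\right)$. The update (2) and Lemma 1 give

$$\Delta_{t+1}(x)=(1-\alpha)\Delta_t(x)+\alpha(b_t+\xi_t),\qquad |b_t|\le\gamma\|\Delta_t\|.\tag{3}$$

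Fix $\epsilon>0$ and make the change of variables

$$N_t(x)=\sum_{u\ge t}\alpha_u(x)\xi_u,\qquad D_t=\Delta_t+N_t,\qquad y_t(x)=\max\{|D_t(x)|-\epsilon,\,0\}.$$

Since $N_{t+1}(x)=N_t(x)-\alpha\xi_t$, the term $\xi_t$ cancels from (3):

$$D_{t+1}(x)=(1-\alpha)D_t(x)+\alpha\left(b_t+N_t(x)\right).\tag{4}$$

The tails of a convergent series tend to zero, so $\|N_t\|\to0$. Choose $t_0$ such that $2\|N_t\|\le(1-\gamma)\epsilon$ for all $t\ge t_0$. For these $t$,

$$|b_t+N_t(x)|\le\gamma\|D_t\|+2\|N_t\|\le\gamma(\|y_t\|+\epsilon)+(1-\gamma)\epsilon=\gamma\|y_t\|+\epsilon.$$

Insert this bound and $|D_t(x)|\le y_t(x)+\epsilon$ into (4), and subtract $\epsilon$. The resulting right-hand side is nonnegative, so

$$\boxed{\,y_{t+1}(x)\le(1-\alpha)\,y_t(x)+\alpha\gamma\|y_t\|\,}\qquad(t\ge t_0).\tag{5}$$

By (5), $\|y_t\|$ is nonincreasing from $t_0$ on, and so has a limit $L\ge0$. Fix $u\ge t_0$. For $t\ge u$ we may replace $\|y_t\|$ by $\|y_u\|$ in (5), which gives

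$$y_{t+1}(x)-\gamma\|y_u\|\le(1-\alpha)\left(y_t(x)-\gamma\|y_u\|\right).$$

Iterating, and using $0\le1-\alpha\le e^{-\alpha}$,

$$y_t(x)\le\gamma\|y_u\|+\|y_u\|\exp\Big(-\sum_{j=u}^{t-1}\alpha_j(x)\Big).$$

By Assumption 1 the last term tends to zero for each of the finitely many $x$. Hence $L\le\gamma\|y_u\|$. Letting $u\to\infty$ gives $L\le\gamma L$, so $L=0$.

Finally, $\|\Delta_t\|\le\|y_t\|+\epsilon+\|N_t\|$, so $\limsup_t\|\Delta_t\|\le\epsilon$. As $\epsilon$ and the player were arbitrary, Theorem 1 follows. ∎

## 5. Discussion

We now look at how much of Assumption 2 the proof uses, why Lemma 1 needs it, and how the argument relates to earlier ones.

### 5.1 Reach of the Theorem

Assumption 2 is used only for the bound on $b_t$ in (3). That bound is needed only at the state $s_{t+1}$, only for large $t$, and only on the run being examined. So the same proof gives a stronger statement:

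> Under Assumption 1, $Q_t\to Q_*$ on almost every run in which, for all sufficiently large $t$, the equilibria $\pi_t(s_{t+1})$ and $\pi_*(s_{t+1})$ are both global optima or both saddle points.

The kind of equilibrium may therefore differ between states, and finitely many violations do no harm. This eases Bowling's concern about the first steps of learning. His other concern remains, since we give no way to tell in advance whether a run will meet the condition.

Random rewards with conditional mean $R^k(s_t,a_t)$ and uniformly bounded conditional variance are also covered. Lemma 2 needs only $E[\xi_t\mid\mathcal F_t]=0$ and $E[\xi_t^2\mid\mathcal F_t]\le C$.

### 5.2 Equilibria of Different Kinds

Bowling's counterexample shows that Lemma 1 can fail by a factor of two when one equilibrium is a global optimum and the other is a saddle point. A variant shows that no constant factor suffices. Let

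$$G_\delta=\begin{pmatrix}1,\,1&0,\,1+\delta\\ 1+\delta,\,0&\delta,\,\delta\end{pmatrix},$$

and take $0<\delta<1$. In $G_\delta$ the second action is strictly dominant for both players, and the unique equilibrium is a saddle point paying $\delta$. In $G_{-\delta}$ the first action is strictly dominant, and the unique equilibrium is a global optimum paying $1$. The games differ by $2\delta$, while their equilibrium payoffs differ by $1-\delta$.

As in Bowling's construction, let an initial state lead to a state with rewards $G_\delta$, after which play ends. Let $Q$ equal $G_{-\delta}$ at that second state and $Q_*$ elsewhere. One backup turns an error of $2\delta$ into an error of $\gamma(1-\delta)$. Thus, under Hu and Wellman's original assumption, max-norm contraction fails for every $\gamma>0$. Bowling leaves open whether convergence itself survives under that assumption, and we make no claim about it.

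### 5.3 Earlier Proofs

Hu and Wellman (2003) obtain the theorem from Szepesvári and Littman (1999). Littman (2001) identifies the two kinds of equilibrium payoff with a maximum and a maximin, which clarifies the game theory but still appeals to the general convergence theory.

One could instead adapt a proof for single-agent Q-learning. Jaakkola, Jordan, and Singh (1994) use a rescaling argument. Tsitsiklis (1994) first proves that the iterates are bounded, and then confines them to a sequence of shrinking boxes using restarted noise processes. The elementary proof of Regehr and Ayoub (2021) constructs an action-replay process and invokes the Robbins–Monro theorem. The recent treatment of Belomestny et al. (2026) starts from martingale convergence, as we do, but applies it within a lemma about a bounded process and must also control reweighted sums of the noise.

Our ingredients have precedents. Lemma 1 is the valid part of Hu and Wellman's lemma, with its cases handled together. Measuring the noise at $Q_*$ rather than at $Q_t$ is the idea behind the comparison of Szepesvári and Littman, which is the closest earlier argument. Adding future noise to an iterate is a form of the perturbed-state device in stochastic approximation (Kushner & Yin, 2003). Convergence of the noise-free recursion (5) is a classical fact about asynchronous contractions (Bertsekas & Tsitsiklis, 1989).

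The simplification comes from combining the tail sum $N_t$ with the truncation at $\epsilon$, which removes three pieces of work:

- **The averaging theorem.** No auxiliary learning process has to be shown to converge, since $N_t$ is just the tail of a convergent series.
- **The boundedness or rescaling lemma.** The noise is bounded whatever $Q_t$ is, and $\|y_t\|$ is eventually nonincreasing.
- **The analysis of a perturbed recursion.** Inequality (5) has no error term, so $L\le\gamma L$ finishes the proof without a schedule of epochs.

## 6. Conclusion

We have proved that Hu and Wellman's algorithm converges under Bowling's strengthened assumption, for any number of players and for history-dependent exploration and learning rates. The proof consists of an inequality about matrix games, a convergent martingale, and a change of variables that makes the error monotone. Because it treats one run at a time, it also shows that the assumption need only hold eventually, and state by state.
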